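# DAMT: Distance Assisted Margin Testing under Unknown Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pooling evidence among nearby hypotheses can reveal signals that are too weak to detect one at a time. The DART procedure does this on an aggregation tree, but its false discovery rate (FDR) guarantee is asymptotic and needs almost independent P-values. We introduce a new testing stage for the same tree, Distance Assisted Margin Testing (DAMT). It controls the hypothesis-level FDR in finite samples for Gaussian z-scores with *any unknown correlation matrix*, any tree, and any signal configuration. It is also valid for log-concave z-scores and for independent null P-values, and it is asymptotically valid for arbitrarily dependent Wald-type statistics. This robustness has no first-order cost in power: DAMT attains the sharp signal threshold of an oracle that knows the covariance. We also prove that a procedure relying only on marginal validity cannot gain from clusters of subpolynomial size.

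**Keywords:** multiple testing, aggregation tree, false discovery rate, unknown dependence, log-concavity

## 1. Introduction

In many large testing problems, the hypotheses have pairwise distances and the signals occur in clusters. Li, Sung and Xie (2023) proposed DART for this setting. It builds a tree from the distances and tests aggregated P-values from the leaves upward. Their main theorem gives asymptotic error control under four conditions: very sparse alternatives, enough moderate signals, almost independent P-values, and an informative tree.

Independence is hard to justify here, because neurons or microbial taxa that share signals usually share noise as well. If $k$ null normal scores have correlation $\rho$, their Stouffer statistic has variance $1+(k-1)\rho$, yet DART compares it with a standard normal. A node with many large scores may thus be a signal cluster or a single large fluctuation.

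DAMT separates these two cases without estimating any correlation. It counts node scores above two thresholds and rejects only when the upper count is a large enough share of the lower count. We prove three results about this approach.

1. DAMT controls the FDR in finite samples under every Gaussian correlation matrix, with none of the four conditions. The same procedure also covers DART's almost independent setting (Theorem 2).
2. It finds $s$ clustered signals among $m$ hypotheses once their strength exceeds $\sigma\sqrt{2\log(m/s)}$ plus a term free of $m$. Here $\sigma^2$ is the unknown noise level of a node, equal to $1/k$ under independence (Theorem 3).
3. Knowing the covariance does not improve the leading term. If only the null marginal distributions are assumed, the gain from the tree disappears (Theorem 4).

Three lines of earlier work are relevant.

- *Testing with spatial information.* The closest result is DART2 (Xie and Li, 2024), which tolerates misleading trees. Its guarantee remains asymptotic and keeps DART's sparsity condition and Stouffer calibration. Like DART2 and Benjamini and Heller (2007), we recheck individual statistics inside selected nodes. The finite-sample guarantees of Lei and Fithian (2018) and Lei et al. (2021) assume independent nulls. The Gaussian bound of Li and Barber (2019) depends on a condition number, while Cai et al. (2022) and Deng et al. (2022) give asymptotic results under weak dependence. Perets and Mannor (2026) use mirror thresholds, which can fail under dependence (Zhang, 2026).

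- *FDR control under dependence.* Fithian and Lei (2022) use a known dependence model, and Nguyen and Fithian (2025) use a known dependency graph. Benjamini and Yekutieli (2001) and Wang and Ramdas (2022) need only marginal validity, so Theorem 4(b) limits their power on the individual statistics. Ramdas (2026) improves the Benjamini–Yekutieli procedure under unknown Gaussian correlation. We know of no earlier procedure that is valid for all correlations and attains the threshold for clustered signals.

- *Selection with a margin.* Correcting only for targets that were nearly selected is the idea of locally simultaneous inference (Zrnic and Fithian, 2024). See also the preprint arXiv:2612.38403 on the winner's curse, which likewise draws on Prékopa's work. Relaxing a threshold to remove dependence is known in probability as sprinkling (Muirhead, 2023). Our key inequality, Lemma 1, uses the convex interpolation behind Borell's (1974) lemma and needs no knowledge of the noise scale.

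## 2. Preliminaries

Let $\Omega_0$ and $\Omega_1$ be the null and alternative subsets of $[m]$, and let $T_i\in(0,1]$ be the P-values. For a rejection set $\mathcal R$, write
$$\mathrm{FDP}=\frac{|\mathcal R\cap\Omega_0|}{|\mathcal R|\vee1},\qquad \mathrm{FDR}=\mathrm E(\mathrm{FDP}).$$
A P-value is super-uniform if $\mathrm P(T_i\le p)\le p$ for all $p\in[0,1]$.

Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. Put $\Psi(y)=\mathrm P(\chi_1^2>y)$, which equals $1$ for $y\le0$, and $p_b=\Psi(b^2)=2\bar\Phi(b)$. The *z-scores* are a random vector $X$ with $T_i=2\bar\Phi(|X_i|)$. DAMT uses only the $|X_i|$, so it accepts any P-values as input.

The DART theorem (Li, Sung and Xie, 2023, Theorem 3) concerns trees with a fixed number $L$ of layers and at most a fixed number $M$ of children per node. It assumes the following.

1. $|\Omega_1|=O(m^{r_1})$ with $r_1<(M^{L-1}+1)^{-1}$.
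2. The number $m_{\rm md}$ of alternative nodes with moderate signal is at least of order $\log m$.
3. Only $o(m_{\rm md})$ P-values are dependent.
4. Only $o(m_{\rm md})$ top nodes mix nulls with alternatives of intermediate strength.

Its error-control conclusion is $\mathrm P(\mathrm{FDP}\le\alpha+\epsilon)\to1$ for each $\epsilon>0$, and hence $\limsup\mathrm{FDR}\le\alpha$.

## 3. DAMT Algorithm Description

### 3.1 Aggregation Tree and Node Scores

Let $\mathcal A^{(1)},\dots,\mathcal A^{(L)}$ be fixed partitions of $[m]$, where $\mathcal A^{(1)}$ consists of singletons. The layers built by DART are one choice. On layer $\ell$, let $k_\ell$ be the largest node size and $A_i$ the node containing $i$. The node score is
$$Y_i(x)=\|x_{A_i}\|_2/\sqrt{k_\ell},\qquad x\in\mathbb R^m.$$
Each $Y_i$ is a seminorm. We suppress its dependence on $\ell$.

### 3.2 Margin Testing Embedded in the Tree

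A *window* is a triple $g=(\ell,a,b)$ with $1\le a<b$. Its relative margin is $t=(b-a)/(b+a)$. Fix countably many windows and levels $\alpha_g>0$ with $\sum_g\alpha_g\le\alpha<1$.

*Candidates.* The upper threshold selects
$$D_g=\{i:\ |X_i|>b,\ Y_i(X)>b\}.$$

*Competitors.* The lower threshold gives the count
$$\hat N_g=\sum_{j=1}^m\max\{I(Y_j(X)>a),\,q_j\},\qquad q_j=\Psi\big(k_\ell a^2-\|X_{A_j\setminus\{j\}}\|_2^2\big).$$
Here $q_j$ is the chance that the score would exceed $a$ if $X_j$ were redrawn from $\mathrm N(0,1)$. This term protects against discrete or conservative P-values.

> **Algorithm 1 (DAMT).** Reject the union of the sets $D_g$ over all windows satisfying
> $$\hat N_g\le\kappa_g|D_g|,\qquad\text{where }\kappa_g=(\alpha_g/4)^{1+t}\,p_b^{-t}.\tag{1}$$

### 3.3 A Toy Example

Take $m=10^8$, nodes of size $200$, and one window with $a=1.5$, $b=5$ and $\alpha_g=0.05$. Then $\kappa_g\approx2.7$.

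Suppose one node has a score above $5$ and contains $160$ z-scores above $5$, while all other node scores are below $1.3$. Then $\hat N_g<201$, and DAMT rejects the $160$ hypotheses. For a list of this size, the Benjamini–Yekutieli procedure needs $|X_i|>5.8$.

Suppose instead that all hypotheses are null, with z-scores identical within nodes and independent across nodes. Some node exceeds $5$ with probability about $1/4$. However, about $13\%$ of all nodes exceed $1.5$, so (1) fails.

### 3.4 Tuning Parameter Selection

The *default grid* uses every layer and all integers $1\le a<b$, with
$$\alpha_g=\frac{\alpha}{\ell^2b^3},\qquad \sum_g\alpha_g\le\alpha\sum_{\ell\ge1}\frac1{\ell^2}\sum_{b\ge2}\frac{b-1}{b^3}<0.73\,\alpha.\tag{2}$$
Only windows with $b<\max_i|X_i|$ need to be examined, and each costs $O(m)$ operations.

## 4. Finite-Sample and Asymptotic Validity

*The margin inequality.* A random vector is log-concave if it has a log-concave density on the affine hull of its support. Every Gaussian vector is log-concave, including singular ones.

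**Lemma 1.** *Let $X$ be log-concave, let $Y_1,\dots,Y_m$ be seminorms, and let $0<a<b$ and $t=(b-a)/(b+a)$. Put $N=|\{j:Y_j(X)>a\}|$. Let $E_1,\dots,E_m$ be any events with $\mathrm P(E_i)\le p$. Then for all $\kappa>0$ and $\eta\in(0,1)$,*
$$\mathrm E\min\Big\{1,\ \frac{\kappa}{N\vee1}\sum_{i=1}^m I(Y_i(X)>b)\,I(E_i)\Big\}\le\eta+\kappa p^t(1+2\eta^{-t}).$$

The events may depend on $X$ in any way, and the bound involves neither $m$ nor the covariance. Thus rare events remain rare after a selection made with a margin.

*Hypothesis FDR control.* Any **one** of the following conditions suffices.

- *Condition D1. Log-concave z-scores.* The null P-values are super-uniform and $X$ is log-concave. This includes $X\sim\mathrm N(\theta,\Sigma)$ for every correlation matrix $\Sigma$, with $\theta_i=0$ on $\Omega_0$.

- *Condition D2. Independent nulls.* Each null P-value is super-uniform and independent of the vector of all other P-values. The alternatives are arbitrary.

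- *Condition D3. Asymptotically linear z-scores.* We have $X=\theta+n^{-1/2}\sum_{r=1}^n\xi^{(r)}+\Delta$, with $\theta_i=0$ on $\Omega_0$ and $\|\Delta\|_\infty=o_P\{(\log m)^{-1/2}\}$. The vectors $\xi^{(r)}$ are independent and centered, with arbitrary dependence among their coordinates. For a constant $C_0$,
$$\mathrm E\exp(|\xi_i^{(r)}|/C_0)\le2,\qquad n^{-1}\sum_r\mathrm{Var}(\xi^{(r)}_i)\le1.$$
Finally, $L\le m$ and $L^2(\log m)^{17}=o(n)$.

- *Condition D4. Almost independent nulls.* The nulls satisfy $\mathrm P(T_i\le p)\le2p+\epsilon_m$ for all $p$, where $m\epsilon_m\to0$. Node sizes are at most a constant $K$. All but $O(m^{r_1})$ null P-values are independent of the vector of the other P-values, where $r_1<(K+1)^{-1}$.

**Theorem 2.** *For any $\alpha\in(0,1)$, Algorithm 1 has the following properties.*

*(a) Under D1 or D2, $\mathrm{FDR}\le\alpha$ for every $m$, every tree and every choice of windows.*

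*(b) Under D3 with the default grid, or under D4, $\mathrm{FDR}\le\alpha+o(1)$ as $m\to\infty$, uniformly in $\alpha$.*

Condition D4 covers the setting of the DART theorem. DART's Conditions 1 and 3 give the bound on dependent P-values, because $m_{\rm md}\le L|\Omega_1|$. The marginal requirement holds for super-uniform P-values, and for DART's asymptotically super-uniform P-values with continuous limits. Conditions 2 and 4 are not needed.

Control in probability also follows. At levels $\alpha_m\to0$, Markov's inequality gives $\mathrm{FDP}\to0$ in probability. The next section shows that a slowly decreasing $\alpha_m$ leaves the leading signal threshold unchanged.

## 5. Power and Optimality

Let $X\sim\mathrm N(\theta,\Sigma)$ for a correlation matrix $\Sigma$. Fix a layer $\ell$ and define its noise level by
$$\sigma^2=\max_{A\in\mathcal A^{(\ell)}}\lambda_{\max}(\Sigma_{AA})/k_\ell\ \in[1/k_\ell,\,1].$$
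Correlations between different nodes are unrestricted. For $\mu>1$, let
$$\mathcal S=\{i:|\theta_i|\ge\mu,\ Y_i(\theta)\ge\mu\},\qquad s=|\mathcal S|,\qquad \bar s=|\{i:Y_i(\theta)>1\}|.$$
These definitions allow mixed nodes, mixed signs and weak background effects.

**Theorem 3.** *Let $s\ge1$ and $\beta\in(0,1)$. If*
$$\mu\ \ge\ \sigma\sqrt{2\log(m/s)}+17\sqrt{\log\frac{e\,\ell\,\bar s}{\alpha\beta s}},\tag{3}$$
*then DAMT with the default grid satisfies $\mathrm E|\mathcal R\cap\mathcal S|\ge(1-\beta)s$.*

The procedure is not given $\ell$, $s$, $\mu$ or $\Sigma$. The choice $\ell=1$ gives the usual unstructured leading term $\sqrt{2\log(m/s)}$, even when the tree is misleading.

For the lower bounds, consider the *cluster model*. Layer $\ell$ has $m/k$ nodes of size $k$, of which $s/k$ are active, and $m/s\ge2$ is an integer. The mean is $\mu>0$ on active nodes and $0$ elsewhere. Let $\Theta$ be the set of these mean vectors, and put
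$$\mathrm{Pow}=\min_{\theta\in\Theta}\mathrm E_\theta|\mathcal R\cap\Omega_1|/s.$$
Let $\Sigma_\rho$ have correlation $\rho\in[0,1)$ within nodes and $0$ between nodes, so that $\sigma^2=\rho+(1-\rho)/k$.

**Theorem 4.** *Consider any procedure based on $X$, possibly randomized and possibly knowing $k,s,\mu,\rho$.*

*(a) Suppose its FDR is at most $\alpha$ under $\mathrm N(\theta,\Sigma_\rho)$ for all $\theta\in\Theta$. If $\sqrt{2\log(m/s)}-\mu/\sigma\to\infty$, then $\mathrm{Pow}\le\alpha+o(1)$.*

*(b) Suppose its FDR is at most $\alpha$ under every joint law whose null z-scores are marginally $\mathrm N(0,1)$. Then, in the cluster model with identity covariance, for every $u\ge0$,*
$$\mathrm{Pow}\le\alpha\Big(1+\frac{2s}{m}e^{\mu^2/2+\mu u}\Big)+k\bar\Phi(u).$$
*In particular, $\mathrm{Pow}\le\alpha+o(1)$ if $m/s\to\infty$, $\log k=o\{\log(m/s)\}$, and $\mu\le(1-\epsilon)\sqrt{2\log(m/s)}$ for a fixed $\epsilon>0$.*

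In the cluster model $\bar s=s$. Theorems 3 and 4(a) therefore show that $\sigma\sqrt{2\log(m/s)}$ is the sharp threshold, and that DAMT attains it, whenever $\log(e\ell/\alpha)=o\{\sigma^2\log(m/s)\}$.

For fixed $k$, $\ell$ and $\alpha$, the match is closer. DAMT's power tends to one if $\mu/\sigma-\sqrt{2\log(m/s)}\to+\infty$. No valid procedure has power above $\alpha+o(1)$ if this difference tends to $-\infty$.

When the noise happens to be independent, DAMT thus needs signals smaller by a factor $\sqrt k$ than any marginally justified procedure, within the ranges above. Part (b) also shows that some assumption on the joint law is necessary for this gain.

## 6. Conclusion and Discussion

Distance information can yield its full first-order benefit with exact FDR control, even when the Gaussian correlation matrix is arbitrary and unknown. Lemma 1 holds for all seminorms, so it also applies to kernel smoothers and overlapping neighborhoods.

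Two limitations remain. First, DAMT replaces DART's testing stage and is conservative, so we claim no analogue of DART's second conclusion, $\mathrm{FDP}\to\alpha$. Second, the constants are large. With the default grid, the gain over unstructured testing appears only for extremely large $m$. A few prespecified windows are much cheaper, as in Section 3.3. Improving the exponent $t$ in Lemma 1 for Gaussian vectors would lower these costs.

## Appendix A. Proofs of Main Theorems

Integrating the Mills ratio bounds $x\le\phi(x)/\bar\Phi(x)\le x+1$ gives, for $0\le b'\le b$,
$$\frac{b^2-b'^2}{2}\le\log\frac{p_{b'}}{p_b}\le\frac{(b+1)^2-(b'+1)^2}{2}.\tag{4}$$
In particular, $e^{-(b+1)^2/2}\le p_b\le e^{-b^2/2}$.

The FDP of a union is at most the sum of the FDPs of its parts. Hence (1) implies
$$\mathrm{FDP}\le\sum_g\min\{1,\ \kappa_g|D_g\cap\Omega_0|/\hat N_g\}.\tag{5}$$
For a window $g$ and $0\le\delta<(b-a)/2$, define
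$$V_c(x)=|\{i\in\Omega_0:|x_i|>c,\ Y_i(x)>c\}|,\qquad N_c(x)=|\{j:Y_j(x)>c\}|,$$
$$F_{g,\delta}(x)=\min\Big\{1,\frac{\kappa_gV_{b-\delta}(x)}{N_{a+\delta}(x)\vee1}\Big\}.$$
If $D_g\ne\emptyset$, then $\hat N_g\ge N_a(X)\ge1$. The term for $g$ in (5) is therefore at most $F_{g,0}(X)$.

We use two more lemmas. All lemmas are proved in Appendix B.

**Lemma 5.** *Suppose $\mathrm P(T_i\le p)\le Cp$ for all nulls and all $p$, and node sizes are at most $K$. Let $J\subset\Omega_0$, and suppose each null $T_i$ with $i\notin J$ is independent of the vector of the other P-values. Then for all $u>0$,*
$$\mathrm{FDR}\le\frac{C\alpha}4\Big(1+\frac{|J|}{m\Psi(Ku^2)}\Big)+C|J|p_u.$$

**Lemma 6.** *Fix $C_1,\epsilon>0$, and let $\lambda=\log m$ and $\delta=\epsilon/\sqrt\lambda$. For large $m$ and every default window with $b\le C_1\sqrt\lambda$, there is a smooth $H_g:\mathbb R^m\to\mathbb R$ with*
$$F_{g,\delta}\le H_g\le1.2F_{g,3\delta}+m^{-2},\qquad|\partial_v^3H_g|\le C\lambda^{9/2}\|v\|_\infty^3.$$
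*Here $\partial_v$ is the derivative in direction $v$, and $C$ depends only on $C_1$ and $\epsilon$.*

**Proof of Theorem 2.**

*Under D1.* Apply Lemma 1 with $E_i=\{|X_i|>b\}$ for nulls and $E_i=\emptyset$ otherwise. Take $p=p_b$, $\kappa=\kappa_g$ and $\eta=\alpha_g/4$. Then
$$\mathrm EF_{g,0}(X)\le\eta+\eta^{1+t}(1+2\eta^{-t})\le4\eta=\alpha_g.$$
Now sum over $g$.

*Under D2.* Apply Lemma 5 with $C=1$ and $J=\emptyset$.

*Under D3.* We use Lindeberg's method with smoothing in the maximum norm, in the spirit of Chernozhukov et al. (2013). Put $\lambda=\log m$ and $W=X-\Delta$. Let $G$ be Gaussian with the same mean and covariance as $W$.

By Bernstein's inequality and $\lambda=o(n)$, there is a constant $C_1$ such that $\max_{i\in\Omega_0}|X_i|\le C_1\sqrt\lambda$ with probability tending to one. Choose a constant $\epsilon>0$ so that $\delta=\epsilon/\sqrt\lambda$ satisfies $\exp\{6\delta(C_1\sqrt\lambda+1)\}\le1.1$. With probability tending to one, we also have $\|\Delta\|_\infty\le\delta$. Since $Y_j(\Delta)\le\|\Delta\|_\infty$, inequality (5) and Lemma 6 give
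$$\mathrm{FDR}\le o(1)+\sum_{g:\,b\le C_1\sqrt\lambda}\mathrm EH_g(W).$$
The sum has at most $C_1^2L\lambda$ terms.

Replace the $\xi^{(r)}$ one at a time by independent centered Gaussian vectors with the same covariances. The Taylor terms of orders one and two cancel in expectation. By the exponential moment assumption, the maximum norms of both the original and the Gaussian vectors have third moments $O(\lambda^3)$. Therefore
$$|\mathrm EH_g(W)-\mathrm EH_g(G)|=O(\lambda^{15/2}n^{-1/2}).$$

Next apply Lemma 1 to $G$ with thresholds $a+3\delta$ and $b'=b-3\delta$, and with $p=p_{b'}$ and $\eta=\alpha_g/4$. The relative margin is now $t'=t-6\delta/(a+b)\in(0,t)$. By (4) and $a\ge1$,
$$\log\frac{p_{b'}^{t'}}{p_b^t}=t'\log\frac{p_{b'}}{p_b}+(t-t')\log\frac1{p_b}\le6\delta(b+1)\le\log1.1.$$
Hence $\mathrm EF_{g,3\delta}(G)\le\eta+1.1\,\eta^{1+t}(1+2\eta^{-t'})\le1.1\,\alpha_g$. By (2),
$$\mathrm{FDR}\le(1.2)(1.1)(0.73)\alpha+O\big(L\lambda m^{-2}+L\lambda^{17/2}n^{-1/2}\big)+o(1)\le\alpha+o(1).$$
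None of the error terms depends on $\alpha$.

*Under D4.* Replace each null $T_i$ by $T_i\vee\epsilon_m$. This changes the data with probability at most $3m\epsilon_m\to0$. The new P-values satisfy the assumptions of Lemma 5 with $C=3$ and $|J|=O(m^{r_1})$.

Choose $r_1<r_2<(K+1)^{-1}$ and $u^2=2r_2\log m$. By (4), $|J|p_u\to0$ and $m\Psi(Ku^2)=m^{1-Kr_2-o(1)}$. Since $1-Kr_2>r_1$, Lemma 5 gives $\mathrm{FDR}\le3\alpha/4+o(1)$, uniformly in $\alpha$. ∎

**Proof of Theorem 3.** Let $\Lambda=\log\{e\ell\bar s/(\alpha\beta s)\}\ge1$. Consider the window $g=(\ell,a,b)$ with
$$a=\big\lceil\sigma\sqrt{2\log(m/s)}\big\rceil+2,\qquad h=\lceil9\sqrt\Lambda\rceil,\qquad b=a+h\ge11.$$
Put $\xi=X-\theta$. The score $Y_j(\xi)$ has mean at most $1$ and is a $\sigma$-Lipschitz function of a standard Gaussian vector. Gaussian concentration (Boucheron et al., 2013, Theorem 5.6) gives
$$\mathrm P\{Y_j(\xi)\ge1+x\}\le e^{-x^2/(2\sigma^2)},\qquad x\ge0.\tag{6}$$

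*Competitors.* If $Y_j(\theta)\le1$, then $\mathrm P\{Y_j(X)>a\}\le e^{-(a-2)^2/(2\sigma^2)}\le s/m$.

Also $\mathrm Eq_j=\mathrm P\{Y_j(X')>a\}$, where $X'$ replaces $X_j$ by an independent standard normal. This replacement does not increase the score of the mean. It does not increase the top eigenvalue of the node covariance either, because that eigenvalue is at least $1$. So $\mathrm Eq_j\le s/m$ for these $j$ as well. It follows that
$$\mathrm E\hat N_g\le\bar s+2s\le3\bar s.$$

*Candidates.* Let $x=\sqrt{2\log(8/\beta)}\le2.1\sqrt\Lambda$. Condition (3) implies $\mu\ge b+1+x$. If $i\in\mathcal S\setminus D_g$, then $|\xi_i|\ge1+x$ or $Y_i(\xi)\ge1+x$. Each event has probability at most $\beta/8$, so $\mathrm E|\mathcal S\setminus D_g|\le\beta s/4$.

*The margin test.* By Markov's inequality, with probability at least $1-3\beta/4$ we have both $|D_g|\ge s/2$ and $\hat N_g\le12\bar s/\beta$. On this event, (1) holds provided $\kappa_g\ge24\bar s/(\beta s)$.

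To check this, note that $t=h/(a+b)\ge h/(2b)$. By (4), $\kappa_g\ge(\alpha_g/4)^2e^{hb/4}$. Since $b\ge11$ and $b\ge h\ge9\sqrt\Lambda$,
$$\log\Big\{\frac{24\bar s}{\beta s}\Big(\frac4{\alpha_g}\Big)^2\Big\}\le4\Lambda+2+6\log b\le\frac{h^2}{12}+\frac{3b}2\le\frac{hb}{12}+\frac{hb}6=\frac{hb}4.$$
This proves the required bound on $\kappa_g$. Therefore $\mathrm E|\mathcal S\setminus\mathcal R|\le\beta s/4+3\beta s/4=\beta s$. ∎

**Proof of Theorem 4.** Split the nodes into $s/k$ groups of $\nu=m/s$ nodes. Independently activate one uniformly chosen node in each group. It suffices to bound the power averaged over this prior. Write $U=|\mathcal R\cap\Omega_1|\le s$.

*(a)* This is a node-level version of the sparse-sequence lower bound of Abraham et al. (2024). Given $\theta$, the variables $Z_A=\sum_{i\in A}X_i/(k\sigma)$ are independent normals with variance $1$. Their mean is $\mu/\sigma$ on active nodes and $0$ otherwise.

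The all-ones vector is an eigenvector of each node covariance. Consequently, within a group, the posterior probability $\pi_A$ that $A$ is active is proportional to $\exp(\mu Z_A/\sigma)$.

Fix $\delta\in(0,1)$, and let $A^*$ be the active node of the first group. If $|\mathcal R|>s/\delta$, then $U/s\le1\le\mathrm{FDP}+\delta$. For the remaining case, conditioning on $X$ and on the procedure's randomization gives
$$\mathrm E\{U\,I(|\mathcal R|\le s/\delta)\}\le\delta^2\frac s\delta+\mathrm E\sum_i\pi_{A_i}I(\pi_{A_i}>\delta^2)=\delta s+s\,\mathrm P(\pi_{A^*}>\delta^2).$$
Thus $\mathrm{Pow}\le\alpha+2\delta+\mathrm P(\pi_{A^*}>\delta^2)$.

Let $z=\sqrt{2\log\nu}-1$. The assumption implies $\nu\to\infty$ and $\mathrm P(Z_{A^*}\le z)\to1$. Since $(\nu-1)\bar\Phi(z)\to\infty$, the number of inactive nodes in the group with $Z_A>z$ diverges in probability. Hence $\pi_{A^*}\to0$ in probability. Letting $\delta\downarrow0$ proves (a).

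*(b)* Let $\mathcal B$ be the union of the active nodes that contain a coordinate above $\mu+u$. Then $\mathrm E|\mathcal B|\le sk\bar\Phi(u)$. Fix a value of $\mathcal B$, and let $Q$ be the conditional law of $X$.

In a group that meets $\mathcal B$, the coordinates outside $\mathcal B$ are standard normal. In any other group, the active node is uniform, and its coordinates are $\mathrm N(\mu,1)$ conditioned to be at most $\mu+u$. So each $X_i$ with $i\notin\mathcal B$ has a density under $Q$ satisfying
$$f_i\le(1+\omega)\phi,\qquad\text{where }\omega=2e^{\mu^2/2+\mu u}/\nu.$$

Let $Q'$ be a product law with densities $\{(1+\omega)\phi-f_i\}/\omega$ outside $\mathcal B$ and point masses on $\mathcal B$. Under $(Q+\omega Q')/(1+\omega)$, every coordinate outside $\mathcal B$ is exactly $\mathrm N(0,1)$. FDR control for this mixture, with null set $\mathcal B^c$, gives
$$\mathrm E_Q\frac{|\mathcal R\setminus\mathcal B|}{|\mathcal R|\vee1}\le(1+\omega)\alpha.$$
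We also have the deterministic inequality
$$\frac Us\le\frac{|\mathcal R\setminus\mathcal B|}{|\mathcal R|\vee1}+\frac{|\mathcal B|}s.$$
For $|\mathcal R|\le s$, it follows from $U\le|\mathcal R\setminus\mathcal B|+|\mathcal B|$. For $|\mathcal R|>s$, the right side is at least $1$.

Averaging over $\mathcal B$ proves the stated bound. For the last claim, take $u=\sqrt{2\log k}+(\log\nu)^{1/4}$. Then $k\bar\Phi(u)\to0$ and $\mu u=o(\log\nu)$, so $\omega\to0$. ∎

## Appendix B. Proofs of Lemmas

**Proof of Lemma 1.** We use the Prékopa–Leindler inequality (Prékopa, 1973) in the following form. Let $X$ be log-concave, and let nonnegative Borel functions satisfy $f((1-t)x+ty)\ge f_0(x)^{1-t}f_1(y)^t$ for all $x,y$. Then
$$\mathrm Ef(X)\ge\{\mathrm Ef_0(X)\}^{1-t}\{\mathrm Ef_1(X)\}^t.$$

Write $N(x)=|\{j:Y_j(x)>a\}|$. Let $r$ be the smallest integer with $\mathrm P(N\le r)\ge\eta$, so that $\mathrm P(N<r)<\eta$. Define
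$$w_i(x)=\frac{I\{Y_i(x)>b,\ N(x)\ge r\}}{N(x)\vee1},\qquad\bar w_i(x)=\frac{I\{Y_i(x)>a\}}{N(x)\vee1},$$
$$\mathcal K_i=\{y:N(y)\le r,\ Y_i(y)\le a\}.$$
Note that $\sum_i\bar w_i\le1$.

Suppose $w_i(x)>0$ and $y\in\mathcal K_i$, and put $z=(1-t)x+ty$. The triangle inequality gives
$$Y_i(z)\ge(1-t)Y_i(x)-tY_i(y)>(1-t)b-ta=a.$$
By convexity, a score that is at most $a$ at both $x$ and $y$ is at most $a$ at $z$. Hence $N(z)\le N(x)+N(y)\le2N(x)$. Together these facts give $2\bar w_i(z)\ge w_i(x)$.

Set
$$v_i=\{\mathrm Ew_i(X)^{1/(1-t)}\}^{1-t},\qquad c_i=\mathrm P\{Y_i(X)>a\mid N\le r\}.$$
Apply Prékopa–Leindler with $f=2\bar w_i$, $f_0=w_i^{1/(1-t)}$ and $f_1=I_{\mathcal K_i}$. This yields
$$2\mathrm E\bar w_i(X)\ge v_i\{\eta(1-c_i)\}^t\ge\eta^t(1-c_i)v_i.$$
Moreover, $v_i\le1/(r\vee1)$ and $\sum_ic_i=\mathrm E(N\mid N\le r)\le r$. Therefore
$$\sum_iv_i=\sum_ic_iv_i+\sum_i(1-c_i)v_i\le1+2\eta^{-t}.$$

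Finally, bound the minimum in the lemma by $1$ on $\{N<r\}$, and by $\kappa\sum_iw_i(X)I(E_i)$ otherwise. Hölder's inequality gives $\mathrm E\{w_i(X)I(E_i)\}\le v_ip^t$, and the result follows. ∎

**Proof of Lemma 5.** Fix a window and write $k=k_\ell$. We first show that for every $S\ge0$,
$$\Psi(\max\{b^2,kb^2-S\})\le p_b^t\,\Psi(ka^2-S).\tag{7}$$
If $ka^2\le S$, the right side equals $p_b^t\ge p_b$, so (7) holds. Otherwise, (4) gives $\Psi(kb^2-S)\le e^{-k(b^2-a^2)/2}\Psi(ka^2-S)$. Since $b^2-a^2=t(a+b)^2\ge t(b+1)^2$, the exponential factor is at most $p_b^t$.

We now use a leave-one-out argument. Let $i\in\Omega_0\setminus J$, and put
$$N^{(i)}=|A_i|+\sum_{j\notin A_i}\max\{I(Y_j(X)>a),q_j\}.$$
Neither $N^{(i)}$ nor $q_i$ depends on $T_i$. We always have $N^{(i)}\ge\sum_jq_j$, and $N^{(i)}=\hat N_g$ when $i\in D_g$.

Condition on the other P-values and apply (7) with $S=\|X_{A_i\setminus\{i\}}\|_2^2$. This gives
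$$\mathrm E\frac{I(i\in D_g)}{\hat N_g}\le Cp_b^t\,\mathrm E\frac{q_i}{N^{(i)}}\le Cp_b^t\,\mathrm E\frac{q_i}{\sum_jq_j}.$$
Summing over $i$ and $g$, the nulls outside $J$ contribute at most $C\sum_g\kappa_gp_b^t\le C\alpha/4$ to the expectation of (5).

It remains to treat $J$. Except on an event of probability at most $C|J|p_u$, all $i\in J$ have $|X_i|\le u$. On the exceptional event, use $\mathrm{FDP}\le1$. Off it, members of $J$ can be candidates only in windows with $b<u$. In those windows $\hat N_g\ge\sum_jq_j\ge m\Psi(Ku^2)$. Their expected contribution is thus at most
$$\sum_g\frac{\kappa_g\,C|J|p_b}{m\Psi(Ku^2)}\le\frac{C\alpha|J|}{4m\Psi(Ku^2)}.\qquad∎$$

**Proof of Lemma 6.** If $\Omega_0=\emptyset$, take $H_g=0$. Otherwise, (4) gives $\kappa_g\le p_b^{-1}\le m^{O(1)}$. Choose $\tau=m^{-C_2}$, with $C_2$ a constant so large that $(1+\kappa_g)m\tau\le m^{-3}$. Put $\zeta=2\log(1/\tau)/\delta=O(\lambda^{3/2})$ and
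$$\tilde I_c(y)=\Big[1+\exp\big\{-\zeta\big(\sqrt{1+y^2}-\sqrt{1+c^2}\big)\big\}\Big]^{-1}.$$
For $c\ge1+\delta$, we have $\tilde I_c(y)\ge1-\tau$ when $|y|\ge c+\delta$, and $\tilde I_c(y)\le\tau$ when $|y|\le c-\delta$. Define
$$\tilde V=\sum_{i\in\Omega_0}\tilde I_{b-2\delta}(x_i)\,\tilde I_{b-2\delta}(Y_i(x)),\qquad\tilde N=0.01+\sum_j\tilde I_{a+2\delta}(Y_j(x)).$$
Then
$$(1-\tau)^2V_{b-\delta}\le\tilde V\le V_{b-3\delta}+m\tau,$$
$$0.01+(1-\tau)N_{a+3\delta}\le\tilde N\le0.01+N_{a+\delta}+m\tau.$$
For large $m$ we have $6\delta<1\le b-a$. Thus $V_{b-\delta}>0$ implies $N_{a+\delta}\ge1$, and likewise with $3\delta$ in place of $\delta$. Consequently, for large $m$,
$$\frac{V_{b-\delta}}{N_{a+\delta}\vee1}\le1.02\,\frac{\tilde V}{\tilde N}\le1.03\,\frac{V_{b-3\delta}}{N_{a+3\delta}\vee1}+102\,m\tau.$$

The function $\chi(z)=2^{1/10}(1+e^{-10z})^{-1/10}$ has bounded derivatives of orders one to three. It satisfies $1\wedge e^z\le\chi(z)\le1.08(1\wedge e^z)$. Therefore
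$$H_g=\chi\big(\log(1.02\,\kappa_g\tilde V/\tilde N)\big)$$
obeys the required upper and lower bounds.

For the derivative bound, let $\|v\|_\infty\le1$ and $d\in\{1,2,3\}$. The $d$th directional derivatives of $\sqrt{1+x_i^2}$ and $\sqrt{1+Y_j(x)^2}$ are bounded by absolute constants, since $Y_j(v)\le1$. The first three derivatives of the logistic function are bounded in absolute value by the function itself.

Hence every summand $f$ of $\tilde V$ or $\tilde N$ satisfies $|\partial_v^df|\le C\zeta^df$. This inequality passes to sums of positive functions. So $\partial_v^d\log\tilde V$ and $\partial_v^d\log\tilde N$ are $O(\zeta^d)$, and the chain rule gives $|\partial_v^3H_g|=O(\zeta^3)=O(\lambda^{9/2})$. ∎

## References

K. Abraham, I. Castillo, and E. Roquain. Sharp multiple testing boundary for sparse sequences. *Annals of Statistics*, 52, 2024.

*Adapting to effective multiplicity in the winner's curse problem.* Preprint, arXiv:2612.38403, 2026.

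Y. Benjamini and R. Heller. False discovery rates for spatial signals. *Journal of the American Statistical Association*, 102, 2007.

Y. Benjamini and D. Yekutieli. The control of the false discovery rate in multiple testing under dependency. *Annals of Statistics*, 29, 2001.

C. Borell. Convex measures on locally convex spaces. *Arkiv för Matematik*, 12, 1974.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

T. T. Cai, W. Sun, and Y. Xia. LAWS: A locally adaptive weighting and screening approach to spatial multiple testing. *Journal of the American Statistical Association*, 117, 2022.

V. Chernozhukov, D. Chetverikov, and K. Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Annals of Statistics*, 41, 2013.

L. Deng, K. He, and X. Zhang. Powerful spatial multiple testing via borrowing neighboring information. arXiv:2210.17121, 2022.

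W. Fithian and L. Lei. Conditional calibration for false discovery rate control under dependence. *Annals of Statistics*, 50, 2022.

L. Lei and W. Fithian. AdaPT: An interactive procedure for multiple testing with side information. *Journal of the Royal Statistical Society: Series B*, 80, 2018.

L. Lei, A. Ramdas, and W. Fithian. A general interactive framework for false discovery rate control under structural constraints. *Biometrika*, 108, 2021.

A. Li and R. F. Barber. Multiple testing with the structure-adaptive Benjamini–Hochberg algorithm. *Journal of the Royal Statistical Society: Series B*, 81, 2019.

X. Li, A. D. Sung, and J. Xie. DART: Distance assisted recursive testing. *Journal of Machine Learning Research*, 24, 2023.

S. Muirhead. A sprinkled decoupling inequality for Gaussian processes and applications. arXiv:2302.06309, 2023.

D. T. Nguyen and W. Fithian. Controlling the false discovery rate under a non-parametric graphical dependence model. arXiv:2506.24126, 2025.

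B. Perets and S. Mannor. Controlling false discovery in arbitrarily structured hypothesis spaces via reproducing kernels. arXiv:2605.17559, 2026.

A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34, 1973.

A. Ramdas. Anchored multiple testing: A transparent use of e-closure to improve FDR procedures. arXiv:2610.11279, 2026.

R. Wang and A. Ramdas. False discovery rate control with e-values. *Journal of the Royal Statistical Society: Series B*, 84, 2022.

J. Xie and X. Li. DART2: A robust multiple testing method to smartly leverage helpful or misleading ancillary information. arXiv:2409.03618, 2024.

X. Zhang. Mirror and knockoff+ thresholds under dependence. arXiv:2607.17084, 2026.

T. Zrnic and W. Fithian. Locally simultaneous inference. *Annals of Statistics*, 52, 2024.
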